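\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,xspace}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\can}{\mathit{can}}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\rew}{\mathit{rew}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\edges}{\mathit{edges}}
\newcommand{\dllite}{\textit{DL-Lite}\xspace}
\newcommand{\HR}{\ensuremath{\textit{DL-Lite}^{\mathcal{HR}}}\xspace}
\newcommand{\HRnr}{\ensuremath{\textit{DL-Lite}^{\mathcal{HR}}_{\textsf{non-rec}}}\xspace}
\newcommand{\NP}{\textnormal{\textsc{NP}}\xspace}
\newcommand{\PSpace}{\textnormal{\textsc{PSpace}}\xspace}
\newcommand{\AC}{\ensuremath{\mathrm{AC}^0}\xspace}

\newtheorem{definition}{Definition}
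\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\begin{document}

\title{A Short Proof of FO-Rewritability for DL-Lite\\ with Non-recursive Complex Role Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andre\c{s}el, Ib\'a\~nez-Garc\'ia, Ortiz and \v{S}imkus extended DL-Lite with non-recursive complex role inclusions (CRIs). Their main theorem states that conjunctive queries over consistent knowledge bases in this logic are first-order (FO) rewritable, and that answering them is in \AC in data complexity and \NP-complete in combined complexity. We prove FO-rewritability and the \AC bound in full by counting the leaves of a derivation tree. The same count handles their recursion-safe ontologies over data with paths of bounded length. The \NP upper bound, however, is false unless $\NP=\PSpace$: we show that the problem is \PSpace-complete. We recover the \NP bound, again by a short argument, when the second role of a CRI never depends on the head of a CRI.
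\end{abstract}

\section{Introduction}

In \emph{ontology-based data access}, a query is answered over a dataset together with an ontology. The logics of the \dllite family \cite{CDL07} are designed so that the ontology can be compiled into the query. The result is a first-order (FO) \emph{rewriting}, which a database system can evaluate directly.

Andre\c{s}el, Ib\'a\~nez-Garc\'ia, Ortiz and \v{S}imkus \cite{AIOS18} add \emph{complex role inclusions} (CRIs) to \dllite. The last of the following axioms is an example:
\[
\mathrm{Employee}\ISA\exists\mathrm{worksAt},\qquad
\exists\mathrm{worksAt}\ISA\mathrm{Employee},\qquad
\mathrm{worksAt}\cdot\mathrm{basedIn}\ISA\mathrm{taxedIn}.
\]
In their logic \HRnr, ordinary axioms may form cycles, as the first two do here, but CRIs may not take part in one. Their main theorem \cite[Theorem~2]{AIOS18} says that conjunctive queries (CQs) over consistent knowledge bases in this logic are FO-rewritable, with \AC data complexity and \NP-complete combined complexity. Its proof introduces seven query rewriting rules, shows termination with a degree function, and shows completeness by an induction that runs the chase backwards.

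Our proof needs none of these ingredients. In the example, any fact about $\mathrm{taxedIn}$ follows from at most two assertions, since only the CRI combines two facts. In general, a derivation branches only at CRIs, and a non-recursive CRI occurs at most once on each branch. With $c$ CRIs, a derivation therefore has at most $2^c$ leaves, however deep it is. So each answer to a query $q$ already follows from $2^c|q|$ assertions, and the finitely many patterns of that size that entail $q$ form a rewriting. This is the whole proof of FO-rewritability and of the \AC bound (Theorem~\ref{thm:fo}). A different count gives the second rewritability result of \cite{AIOS18}, for recursion-safe ontologies over data with paths of bounded length (Theorem~\ref{thm:safe}).

There is one part of the main theorem that we do not prove as stated, namely membership in \NP. It holds only if $\NP=\PSpace$, because the problem is \PSpace-complete (Theorem~\ref{thm:pspace}). The argument in \cite{AIOS18} assumes that the second role of a CRI cannot lead to further CRIs, and the definition of \HRnr does not ensure this. We prove \NP-completeness when this assumption is added, and also for recursion-safe ontologies (Theorem~\ref{thm:np}).

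\section{Preliminaries}

We follow the definitions of \cite{AIOS18}. We write $A,B$ for concept names, $p,r,s,t$ for role names, and $a,b$ for individuals. Each role name is either \emph{simple} or \emph{non-simple}.

\paragraph{Normal form.}
As in \cite{AIOS18}, TBoxes are in normal form. A \HR \emph{TBox} $\T$ is a finite set of disjointness axioms $\mathbf{disj}(A,B)$ and $\mathbf{disj}(p,r)$, and of inclusions
\[
A\ISA B,\qquad \exists p\ISA A,\qquad A\ISA\exists p,\qquad p\ISA r,\qquad p\ISA r^-,\qquad r\cdot s\ISA t .
\]
An inclusion of the last kind is a \emph{CRI}. Its \emph{second role} $s$ must be simple and its \emph{head} $t$ non-simple. In a \emph{role inclusion} $p\ISA r$ or $p\ISA r^-$, if $r$ is simple then so is $p$. Throughout, $c$ is the number of CRIs in $\T$.

An \emph{ABox} $\A$ is a finite set of assertions $A(a)$ and $p(a,b)$, and $\ind(\A)$ is its set of individuals. The semantics is the usual one: $r\cdot s$ is composition, and individuals denote themselves. A knowledge base (KB) $(\T,\A)$ is \emph{consistent} if it has a model.

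\paragraph{Queries.}
A CQ $q(\vec x)$ is an existentially quantified conjunction of $|q|$ concept, role and equality atoms over variables and individuals. A UCQ is a finite disjunction of CQs. We write $\I\models q(\vec a)$ if there is a \emph{match}, that is, a map from the terms of $q$ to the domain of $\I$ that fixes individuals, sends $\vec x$ to $\vec a$, and makes all atoms true. The set $\cert(q,\T,\A)$ of \emph{certain answers} consists of the tuples $\vec a$ over $\ind(\A)$ with $\I\models q(\vec a)$ for all models $\I$ of $(\T,\A)$. The tuples over $\ind(\A)$ that a UCQ $q'$ returns on the database $\A$ form the set $\ans(q',\A)$. We call $q'$ a \emph{rewriting} of $q$ w.r.t.\ $\T$ if $\cert(q,\T,\A)=\ans(q',\A)$ whenever $(\T,\A)$ is consistent.

\paragraph{Derivations.}
We use the standard Skolem chase, written as trees. A \emph{word} is a string $ap_1\cdots p_n$ made of an individual and $n\ge0$ role names. A \emph{fact} is an expression $A(u)$ or $p(u,v)$, where $u,v$ are words. Each inclusion in $\T$ allows \emph{steps} as follows:
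\[
\begin{array}{ll@{\qquad\qquad}ll}
A\ISA B: & A(u)\vdash B(u) & p\ISA r: & p(u,v)\vdash r(u,v)\\
\exists p\ISA A: & p(u,v)\vdash A(u) & p\ISA r^-: & p(u,v)\vdash r(v,u)\\
A\ISA\exists p: & A(u)\vdash p(u,up) & r\cdot s\ISA t: & r(u,v),\,s(v,w)\vdash t(u,w).
\end{array}
\]
A step for $A\ISA\exists p$ is \emph{existential}. A step for a CRI is a \emph{join}, and $v$ is its \emph{pivot}. A \emph{derivation} of a fact is a finite tree of steps with that fact at the root and assertions of $\A$ at the leaves. The interpretation $\can(\T,\A)$ has all words as its domain and makes exactly the derivable facts true.

\begin{lemma}\label{lem:can}
Let $(\T,\A)$ be consistent. Then $\can(\T,\A)$ is a model of it, and a tuple $\vec a$ over $\ind(\A)$ is in $\cert(q,\T,\A)$ iff $\can(\T,\A)\models q(\vec a)$.
\end{lemma}

\begin{proof}
By construction, $\can(\T,\A)$ satisfies $\A$ and all inclusions. Given a model $\I$, put $h(a)=a$, and let $h(up)$ be a $p$-successor of $h(u)$ in $\I$ if there is one, and arbitrary otherwise. Every step preserves truth under $h$, so $h$ is a homomorphism from $\can(\T,\A)$ to $\I$. Hence $\can(\T,\A)$ violates no disjointness axiom, and its matches carry over to every model.
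\end{proof}

\section{Rewriting with Complex Role Inclusions}\label{sec:fo}

The rewriting lists the small ABoxes that entail the query.

\begin{definition}
A KB has \emph{join bound} $m$ if every derivable fact has a derivation with at most $m$ joins.
\end{definition}

\begin{definition}\label{def:rew}
Let $\B$ be an ABox with at most $(m+1)|q|$ assertions over the concept and role names of $\T$ and $q$, and let $\vec b$ be a tuple of individuals with $\can(\T,\B)\models q(\vec b)$. The CQ $q_{\B,\vec b}(\vec x)$ results from $\bigwedge\B\wedge\vec x=\vec b$ by turning each individual that does not occur in $q$ into an existential variable. Up to renaming variables there are finitely many such CQs, and $\rew_m(q,\T)$ is their disjunction.
\end{definition}

\begin{lemma}\label{lem:rew}
If $(\T,\A)$ is consistent and has join bound $m$, then $\cert(q,\T,\A)=\ans(\rew_m(q,\T),\A)$.
\end{lemma}

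\begin{proof}
Let $\vec a$ be a certain answer. By Lemma~\ref{lem:can} it has a match in $\can(\T,\A)$. The match uses at most $|q|$ facts, and each has a derivation with at most $m$ joins, hence with at most $m+1$ leaves. Let $\B\subseteq\A$ collect these leaves. Then $\can(\T,\B)\models q(\vec a)$, so $q_{\B,\vec a}$ is a disjunct, and it returns $\vec a$ on $\A$.

Conversely, let a disjunct $q_{\B,\vec b}$ return $\vec a$ on $\A$. Then some map $g$ on individuals fixes those of $q$ and satisfies $g(\B)\subseteq\A$ and $g(\vec b)=\vec a$. Applying $g$ to the first letter of every word turns derivations from $\B$ into derivations from $\A$. So $\can(\T,\A)\models q(\vec a)$, and $\vec a$ is a certain answer by Lemma~\ref{lem:can}.
\end{proof}

\subsection{Non-recursive \HR}

\begin{definition}[\cite{AIOS18}]
The \emph{recursion graph} of $\T$ has an edge from the name on the right of each inclusion to each name on its left. We call $\T$ a \HRnr TBox if no head of a CRI lies on a cycle of this graph.
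\end{definition}

\begin{lemma}\label{lem:branch}
For a \HRnr TBox, every branch of a tree of steps contains at most $c$ joins.
\end{lemma}

\begin{proof}
Read from the root, the predicates on a branch form a walk in the recursion graph. Two joins for the same CRI would put its head on a cycle.
\end{proof}

\begin{theorem}\label{thm:fo}
Every CQ has a UCQ rewriting w.r.t.\ every \HRnr TBox. Answering CQs over consistent \HRnr KBs is in \AC in data complexity.
\end{theorem}

\begin{proof}
Derivations branch only at joins, so by Lemma~\ref{lem:branch} they have at most $m=2^c-1$ joins, whatever the ABox. By Lemma~\ref{lem:rew}, $\rew_m(q,\T)$ is a rewriting. A fixed FO query can be evaluated in \AC \cite{AHV95}.
\end{proof}

\subsection{Recursion-safe \HR}

The second fragment of \cite{AIOS18} allows CRIs of the form $t\cdot s\ISA t$. In the next definition, chains of role inclusions may be empty and may pass through inverses.

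\begin{definition}
A \HR TBox $\T$ is \emph{recursion-safe} if, for every CRI $r\cdot s\ISA t$ in $\T$:
\begin{itemize}
\item if $t$ lies on a cycle of the recursion graph, then that cycle is a loop and $r=t$;
\item there is no $A\ISA\exists p$ in $\T$ with a chain of role inclusions from $p$ to $s$ or $s^-$.
\end{itemize}
Let $S_t=\{s\mid t\cdot s\ISA t\in\T\}$. The graph $G_t$ has an edge $(a,b)$ if, for some $s\in S_t$, the fact $s(a,b)$ follows from $\A$ by role inclusions. We call $\A$ \emph{$k$-bounded} if no $G_t$ has a simple path with more than $k$ edges.
\end{definition}

\begin{lemma}\label{lem:safe}
If $\T$ is recursion-safe and $\A$ is $k$-bounded, then $(\T,\A)$ has join bound $(2k+1)c$.
\end{lemma}

\begin{proof}
The second role of a CRI and its subroles are neither heads of CRIs nor produced by existential steps. So the second premise of a join comes from one assertion by role inclusions, and all joins of a derivation lie on one branch.

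Fix a head $t$. If it lies on no cycle, it is the head of at most one of these joins. Otherwise the $t$-facts on the branch are consecutive, and all joins with head $t$ are among the steps between them. Each of these steps keeps the two arguments, swaps them, or moves one of them along an edge of $G_t$. Thus each argument either stays fixed or traces a walk in $G_t$. Deleting the joins that make up a closed subwalk leaves a derivation of the same fact. When no closed subwalk remains, at most $2k$ joins have head $t$.
\end{proof}

Lemmas~\ref{lem:rew} and~\ref{lem:safe} now give the following.

\begin{theorem}\label{thm:safe}
Let $\T$ be recursion-safe, $q$ a CQ and $k\ge0$. Then $\cert(q,\T,\A)=\ans(\rew_{(2k+1)c}(q,\T),\A)$ for every $k$-bounded ABox $\A$ consistent with $\T$.
\end{theorem}

This also yields the FO-rewritability under \emph{order constraints} of \cite[Theorem~4]{AIOS18}, with our rewriting in place of the unfolding used there. We read its hypothesis as the appendix of \cite{AIOS18} does, with one strictly ordered set $(\mathbf A_t,\prec)$ of concept names for each $S_t$. It provides an interpretation in which both ends of every edge of $G_t$ belong to concepts of $\mathbf A_t$, and in which $A\prec B$ whenever such an edge leads from an instance of $A\in\mathbf A_t$ to an instance of $B\in\mathbf A_t$. Choose one such concept for each node of a path. These concepts strictly increase, so $\A$ is $k$-bounded for $k=\max_t|\mathbf A_t|$.

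\section{Combined Complexity}

Our join bound for \HRnr is exponential, whereas Lemmas~2 and~3 of \cite{AIOS18} together assert a rewriting whose disjuncts have polynomial size. The last paragraph of the proof of their Lemma~2 argues that, of the two atoms obtained by unfolding a CRI, only the non-simple one can lead to another CRI. But a simple role $s$ can depend on a head $t$ through $\exists t\ISA A$ and $A\ISA\exists s$. We first show what this allows, and then what holds when it is excluded.

\subsection{Unrestricted \HRnr}

We use the following abbreviations. In each use, $p,s,t,D$ are fresh names, and only $t$ is non-simple.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{abbreviation} & \text{expansion} & \text{values for the fresh names}\\ \hline
\exists r.A\ISA B & A\ISA\exists s,\ \ r\cdot s\ISA t,\ \ \exists t\ISA B & s=\mathrm{id}_A,\ \ t=r\cdot s\\
\exists r^-.A\ISA B & r\ISA p^-,\ \ \exists p.A\ISA B & p=r^-\\
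A\sqcap A'\ISA B & A\ISA\exists p,\ \ \exists p^-.A'\ISA D,\ \ \exists p.D\ISA B & p=\mathrm{id}_A,\ \ D=A\sqcap A'
\end{array}
\]
Here $\mathrm{id}_A$ is the identity relation on $A$. Each expansion entails the axiom it abbreviates, and the last column extends any model of that axiom to a model of the expansion. So certain answers over the original names are unchanged.

Call a TBox with abbreviations \emph{layered} if its names can be ordered so that, in each inclusion, the name on the right comes after all names on the left. Expanding preserves this property: insert the fresh names just before $B$, in the order of the last column. Hence a layered TBox whose own roles are all simple expands to a \HRnr TBox of linear size.

\begin{proposition}\label{prop:exp}
There are \HRnr TBoxes $\T_n$ with $O(n)$ axioms such that every UCQ rewriting of $A_n(x)$ w.r.t.\ $\T_n$ has a disjunct with at least $2^n$ atoms.
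\end{proposition}

\begin{proof}
Expand the layered axioms $\exists r.A_{i-1}\ISA B_i$, $\exists r'.A_{i-1}\ISA B'_i$ and $B_i\sqcap B'_i\ISA A_i$, for $1\le i\le n$. Let $\A$ be the full binary tree of depth $n$, with $r$-edges to left children, $r'$-edges to right children, and $A_0$ asserted at the leaves. The root is a certain answer, and it ceases to be one if any of the $2^n$ assertions on $A_0$ is removed. A disjunct that returns the root must therefore use them all.
\end{proof}

\begin{theorem}\label{thm:pspace}
Answering CQs over consistent \HRnr KBs is \PSpace-complete in combined complexity, and so is checking the consistency of \HRnr KBs.
\end{theorem}

\begin{proof}
\emph{Upper bound:} see the appendix.

\emph{Lower bound:} We reduce from the \PSpace-complete problem \cite{SM73} of deciding the truth of $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, where $\varphi$ is a conjunction of $N$ clauses. Below, $1\le i\le n$ and $\ell\in\{x_i,\neg x_i\}$. The first group of axioms generates the tree of truth assignments:
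\begin{gather*}
L_{i-1}\ISA\exists e_\ell,\qquad \exists e_\ell^-.L_{i-1}\ISA L_i,\qquad \exists e_\ell^-.L_{i-1}\ISA V^i_\ell,\\
\exists e_\ell^-.V^{i-1}_\lambda\ISA V^i_\lambda\quad\text{for each literal $\lambda$ over $x_1,\dots,x_{i-1}$}.
\end{gather*}
The second group evaluates $\varphi$ at the leaves:
\[
L_n\ISA C_0,\qquad C_N\ISA W_n,\qquad C_{j-1}\sqcap V^n_\lambda\ISA C_j\quad\text{for each literal $\lambda$ of the $j$th clause}.
\]
The third group evaluates the quantifiers:
\[
\exists e_\ell.W_i\ISA U_\ell,\qquad
U_\ell\ISA W_{i-1}\ \text{ if }Q_i=\exists,\qquad
U_{x_i}\sqcap U_{\neg x_i}\ISA W_{i-1}\ \text{ if }Q_i=\forall .
\]
This TBox is layered. Start with $L_0$, list $e_\ell,L_i,V^i_\lambda$ by increasing $i$, then $C_0,\dots,C_N$, then $W_i,U_\ell$ by decreasing $i$, and end with $W_0$. We claim that, with the ABox $\{L_0(a)\}$, it entails $W_0(a)$ iff $\Phi$ is true.

Let $\J$ be the tree whose nodes at level $i$ are the assignments to $x_1,\dots,x_i$. Its root is $a$, and an $e_\ell$-edge extends an assignment by making $\ell$ true. Interpret $L_i$ as level $i$, and $V^i_\lambda$ as the nodes of level $i$ that make $\lambda$ true. Interpret $C_j$ as the leaves that satisfy the first $j$ clauses, $W_i$ as the nodes of level $i$ that satisfy $Q_{i+1}x_{i+1}\cdots Q_nx_n\,\varphi$, and $U_\ell$ as $\exists e_\ell.W_i$. Then $\J$ is a model. So the KB is consistent, and if it entails $W_0(a)$ then $\Phi$ is true.

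Conversely, let $\I$ be any model. Going down the tree, the first group gives a map from the tree to $\I$ that fixes $a$ and preserves all $e_\ell$, $L_i$ and $V^i_\lambda$. By the second group, the map preserves $C_0,\dots,C_N$ and $W_n$. Going up the tree, the third group shows that it preserves all $U_\ell$ and $W_i$. If $\Phi$ is true, then $a\in W_0^\J$, and hence $a\in W_0^\I$.

Finally, after adding $\mathbf{disj}(W_0,L_0)$, the KB is consistent iff $\Phi$ is false.
\end{proof}

Thus the \NP upper bound of \cite[Theorem~2]{AIOS18} is equivalent to $\NP=\PSpace$. The same goes for the co\NP upper bound for consistency in \cite[Theorem~1]{AIOS18}.

\subsection{KBs with Few Joins}

A derivation with few joins may still be long. To shorten it, we forget the identity of every anonymous element that is needed neither as a pivot nor by the query. For this we let words also start with a new symbol $*$, and call the one-letter word $*$ the \emph{blank}.

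\begin{definition}
A \emph{certificate} for $q(\vec a)$ is a list of facts over such words, together with a match for $q(\vec a)$ in these facts that sends no term to the blank. Each listed fact must be in $\A$ or follow from earlier ones by a step, with two changes: the blank may not be a pivot, and $A\ISA\exists p$ also allows the step $A(u)\vdash p(u,*)$.
\end{definition}

\begin{lemma}\label{lem:cert}
If $q(\vec a)$ has a certificate, then $\can(\T,\A)\models q(\vec a)$. If $\can(\T,\A)\models q(\vec a)$ and $(\T,\A)$ has join bound $m$, then $q(\vec a)$ has a certificate of size polynomial in $m$ and the sizes of $\T$, $\A$ and $q$.
\end{lemma}

\begin{proof}
For the first claim, let $\I=\can(\T,\A)$. Let $h(*p)$ be an element of the range of $p^\I$ if there is one, and arbitrary otherwise. Define $h$ on the other non-blank words as in Lemma~\ref{lem:can}. Call a fact \emph{true} if it holds in $\I$ under $h$ when each blank argument is read as a separate existential variable. Every step with one premise preserves truth. In particular, if $A(*)$ is true and $A\ISA\exists p\in\T$, then $p^\I$ is nonempty, so $p(*,*p)$ is true. Joins preserve truth because their pivots are not blank. So all listed facts are true, and composing the match with $h$ gives a match in $\I$.

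For the second claim, take a match in $\can(\T,\A)$, and a derivation with at most $m$ joins for each fact it uses. Let $K$ consist of the values of the match and the pivots of these derivations, so that $|K|\le(m+2)|q|$. Replace every word $u$ by $\overline u$, where
\[
\overline a=a,\qquad\qquad \overline{up}=\begin{cases}\overline u\,p&\text{if }up\in K,\\ *&\text{otherwise.}\end{cases}
\]
Assertions are unchanged, and no word of $K$ becomes the blank. An existential step now leads from $A(\overline u)$ to $p(\overline u,\overline up)$ or to $p(\overline u,*)$. So all steps remain allowed. List the resulting facts with premises before conclusions, and keep only the first occurrence of each. With the image of the match, this is a certificate. It uses at most $|\ind(\A)|+|K|+1$ words, each of length at most $|K|+1$. As facts have at most two arguments, its size is polynomial.
\end{proof}

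\begin{theorem}\label{thm:np}
Answering CQs over consistent KBs is \NP-complete in combined complexity for
\begin{itemize}
\item[(a)] \HRnr TBoxes whose recursion graph has no path from the second role of a CRI to the head of a CRI, and for
\item[(b)] recursion-safe TBoxes, with no restriction on the ABox.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a), the derivation of the second premise of a join contains no join. So all joins lie on one branch, and Lemma~\ref{lem:branch} gives the join bound $c$. In case (b), Lemma~\ref{lem:safe} applies with $k=|\ind(\A)|$. By Lemmas~\ref{lem:can} and~\ref{lem:cert}, it suffices in both cases to guess and check a certificate of polynomial size. Hardness holds already for the empty TBox \cite{CM77}.
\end{proof}

Lemma~\ref{lem:cert} also shows that the rewritings of Theorems~\ref{thm:fo} and~\ref{thm:safe} are computable. In both settings we know a join bound for each $(\T,\B)$, so the condition $\can(\T,\B)\models q(\vec b)$ of Definition~\ref{def:rew} is decidable.

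\section{Related Work}

The logics and the two rewritability results are due to \cite{AIOS18}, whose proof extends the rewriting algorithm of \cite{CDL07}. Our comparisons and corrections refer to that arXiv text. We have not checked them against the full conference version \cite{AIOS19} or Andre\c{s}el's later dissertation \cite{And24}.

Theorem~\ref{thm:fo} can also be deduced from the theory of existential rules. Rules with one body atom admit UCQ rewritings, and a rule set admits them if each strongly connected component of its dependency graph does \cite{BLMS11}. That route is quick to state, but it rests on the completeness of backward chaining with piece unifiers, a termination argument, and a combination theorem. Our proof of rewritability uses only Lemmas~\ref{lem:can}--\ref{lem:branch}.

The principle behind Lemma~\ref{lem:rew} is known. Cal\`i, Gottlob and Lukasiewicz \cite{CGL12} obtain rewritings from small parts of the data after first bounding the depth of derivations. Rule sets in which each consequence depends on boundedly many assertions are studied as \emph{local} theories in \cite{OMCR22}. The simplification here is to apply this principle by counting joins, so that depth never has to be bounded.

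Polynomial witnesses for inclusion dependencies of bounded arity go back to Johnson and Klug \cite{JK84}; see also \cite{GS11}. In Lemma~\ref{lem:cert}, the blank resembles the symbol for unbound variables in \cite{CDL07}, and the words $*p$ resemble the shared witnesses of the combined approach \cite{KLT10}.

Evaluating a quantified formula on a tree of assignments is a classical technique \cite{Lad77}. The co\NP-hardness proof of \cite{AIOS18} already builds such a tree and uses CRIs to express a conjunction at its leaves. Our expansion of conjunction is folklore; it appears in \cite[Example~3.2]{ABO26}, a paper that proves \PSpace-completeness for a stratified fragment of $\mathcal{ELI}$.

\section{Discussion and Conclusions}

Both positive results depend only on the number of joins that a derivation needs. A bound that is independent of the data gives a UCQ rewriting, and a polynomial bound gives membership in \NP. Non-recursive CRIs guarantee the first kind of bound but not the second. Accordingly, the main theorem of \cite{AIOS18} holds once \NP-completeness is replaced by \PSpace-completeness, and it holds as stated under the extra condition of Theorem~\ref{thm:np}(a).

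Our rewriting is obtained by exhaustive enumeration and is not meant for implementation. Goal-directed rules remain the natural choice for that purpose, and for the query relaxations and restrictions that motivate \cite{AIOS18}.

\section*{Appendix}

\subsection*{The upper bound of Theorem~\ref{thm:pspace}}

Let $\T$ be a \HRnr TBox. We decide $\can(\T,\A)\models q(\vec a)$ in polynomial space, using nondeterminism freely since $\textsc{NPSpace}=\PSpace$ \cite{Sav70}. By Lemma~\ref{lem:can}, this settles query answering. It also settles consistency: a KB is inconsistent iff $\can(\T,\A)$ violates a disjointness axiom, and each violation is expressed by a CQ with two atoms.

The words, with the empty string as root, form a tree under the prefix order. Distances are measured in this tree. Put $\delta=2(c+1)$ and $d=(c+1)\delta$.

\begin{claim}\label{cl:near}
The arguments of a derivable role fact are at distance at most $\delta$.
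\end{claim}

\begin{proof}
From the root of a derivation, follow role inclusions and first premises of joins until reaching an assertion or the conclusion of an existential step. There the distance is at most $2$. For a simple role no join is met, so the distance is at most $2$ at the root as well. In general, at most $c$ joins are met, and each adds at most $2$ because its second role is simple.
\end{proof}

For a word $w=ap_1\cdots p_n$, let $w_i=ap_1\cdots p_i$ and $\edges(w)=\{p_i(w_{i-1},w_i)\mid 1\le i\le n\}$. Call $w$ \emph{live} if for each $1\le i\le n$ there is some $A\ISA\exists p_i$ in $\T$ such that $A(w_{i-1})$ is derivable. Call a fact with first argument $w$ \emph{local} if it is the root of a tree of steps whose leaves are in $\A\cup\edges(w)$ and whose words are all within distance $d$ of $w$.

\begin{claim}\label{cl:local}
A fact with first argument $w$ is derivable iff it is local and $w$ is live.
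\end{claim}

\begin{proof}
If $w$ is live, the facts in $\edges(w)$ are derivable, which gives one direction. For the other, induction on derivations shows that all words in derivable facts are live. Now take a derivation of the given fact and cut it off at every fact of $\edges(w)$. Follow any remaining branch from the root, keeping a marker on an argument of the current fact. The marker starts on $w$, and it has to move in only two cases.
\begin{itemize}
\item At a join, the chosen premise may lack the marked word. We move the marker to the other argument of the conclusion, which that premise contains. By Claim~\ref{cl:near} and Lemma~\ref{lem:branch}, this is a move of at most $\delta$, and it happens at most $c$ times.
\item At a step $A(v)\vdash p(v,vp)$, the marker may be on $vp$. We move it to $v$. Since the derivation was not cut here, $vp$ is not a prefix of $w$, so the marker gets closer to $w$.
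\end{itemize}
The marker therefore stays within $c\delta$ of $w$. By Claim~\ref{cl:near}, all words on the branch are within $d$ of $w$.
\end{proof}

By Claim~\ref{cl:local} and induction on $n$, we may replace ``derivable'' by ``local'' in the definition of a live word.

\paragraph{Testing locality.}
Write $w=zu$, where $u$ consists of the last $d+1$ letters of $w$, or of all of $w$ if it is shorter. Every word within distance $d$ of $w$ has the form $zu'$ with $1\le|u'|\le 2d+1$, and it is an individual iff $u'$ is. So steps and leaves can be checked on the suffixes $u'$ alone, without knowing $z$. We guess the tree depth-first from the root, storing only the current fact and the pending second premises. By Lemma~\ref{lem:branch} at most $c$ premises are pending, so polynomial space suffices.

\paragraph{Finding a match.}
Substitute $\vec a$ for $\vec x$ and eliminate equalities by substitution, rejecting if two distinct individuals are equated. Treat each connected component of the remaining atoms separately. By Claim~\ref{cl:near}, a match sends the terms of a component to words at pairwise distance at most $|q|\delta$. These words have the form $zu_1,\dots,zu_l$, with a possibly empty common prefix $z$ and $|u_j|\le|q|\delta$. Their letters are individuals of $\A$ and role names of $\T$.

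Guess $z$ letter by letter, checking liveness at each letter and keeping only the last $d+1$ letters. Then guess $u_1,\dots,u_l$. Check that each $zu_j$ is live, that individuals are sent to themselves, and that the image of each atom is local. By Claim~\ref{cl:local}, some run succeeds iff the component has a match in $\can(\T,\A)$. All of this takes polynomial space. \qed

\end{document}
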